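# Sharp Output Stability Properties of the Classical Adaptive Regulator for Linear Plants under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded disturbance can drive the parameter estimate of the classical Lyapunov-based adaptive regulator to infinity. We determine what then happens to the plant state. The setting is a controllable single-input linear plant of any order, with a matched disturbance and the whole state as regressor.

Outside a nowhere dense set of adaptation gain matrices there are exactly three possibilities. In the first, the plant state tends to zero for every bounded disturbance, with no deadzone or leakage. In the other two, an arbitrarily small disturbance makes it unbounded, with sharp worst-case growth $t^{1/6}$ or $t^{1/3}$. A convex set of polynomials decides which case occurs. In phase variables, a diagonal gain gives convergence if and only if the order is at most two. With σ-modification, the worst-case peak from rest has exact order $1$, $\sigma^{-1/6}$ or $\sigma^{-1/3}$ as $\sigma\to0$.

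**Notation.**

∗ $|x|$ is the Euclidean norm, $x'$ the transpose, and $e_1,\dots,e_n$ the standard basis. For a real number, $q^+=\max(q,0)$.

∗ $\bar x$ consists of the first $n-1$ entries of $x\in\mathbb R^n$. Terms containing it are absent when $n=1$.

∗ $v(p)=(1,p,\dots,p^{n-1})'$. A vector $c\in\mathbb R^n$ is identified with the polynomial $c(p)=c'v(p)$, which is *Hurwitz* if all its zeros have negative real part.

∗ Differential inequalities hold almost everywhere.

∗ As in [1], a system with output $x$ has the *practical output asymptotic gain* (p-OAG) property if $\limsup_{t\to\infty}|x(t)|\le\gamma(\|d\|_\infty)+\alpha$ for all initial conditions and bounded inputs $d$. Here $\alpha>0$, and $\gamma$ is continuous and non-decreasing with $\gamma(0)=0$. *Zero p-OAG* means $\gamma\equiv0$.

## 1) Introduction

Karafyllis and Krstic [1] treat an adaptive loop as a system whose output is the plant state. For the classical adaptive controller, their equation (32), they prove global asymptotic output stability in the absence of disturbances.

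With a disturbance they examine the scalar case. Solutions are bounded if the disturbance has finite energy, and otherwise the estimate may drift. Their Lyapunov inequality (127) allows growth of order $t^{1/2}$, and their gain (131) for σ-modification is of order $\sigma^{-1/2}$. They obtain the zero p-OAG property for an adaptive loop by means of a deadzone.

Drift excludes boundedness of the full state, but it leaves the output properties open. We find how far these estimates can be improved for linear plants. The answer depends on the *type* of the adaptation gain, defined in Section 2.

| Type | Plant state without leakage, worst bounded disturbance | Worst peak from rest, leakage $\sigma\to0$ |
|---|---|---|
| I | tends to zero | order $1$ |
| II | grows like $t^{1/6}$ | order $\sigma^{-1/6}$ |
| III | grows like $t^{1/3}$ | order $\sigma^{-1/3}$ |

Growth is meant in the sense of $\limsup$. Drift and bursting themselves are classical [4–9]. To our knowledge, the criterion on the gain and the matching bounds are new. Earlier work is discussed in the notes at the end.

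## 2) The Drift Set of an Adaptation Gain

Consider the plant and controller

$$\dot x_j=x_{j+1}\ \ (j<n),\qquad \dot x_n=u+\theta'x+d, \tag{1}$$

$$u=-a'x-\hat\theta'x,\qquad \frac{d\hat\theta}{dt}=Gx\,w'x-\sigma\hat\theta . \tag{2}$$

The constant vector $\theta\in\mathbb R^n$ is unknown, the gain $G$ is symmetric positive definite, and $\sigma\ge0$. Let $A$ be the companion matrix with last row $-a'$. We assume that $A'P+PA=-2Q$ with $P,Q$ symmetric positive definite, and we set $w=Pe_n$.

For $\sigma=0$, (2) is controller (32) of [1], with Lyapunov function $x'Px/2$ and $\Gamma=G^{-1}$. Any controllable single-input linear plant with matched uncertainty $\theta'x+d$ takes this form after linear feedback and a change of coordinates.

We use the variables $s=w'x$ and $k=a+\hat\theta-\theta$, for which

$$\dot x_n=d-k'x,\qquad \dot k=Gxs-\sigma\hat\theta . \tag{3}$$

We have $w_n=P_{nn}>0$, and $w(p)$ is Hurwitz. Indeed, $pv(p)-Av(p)$ is a multiple of $e_n$. So $w(p)=0$ gives $\operatorname{Re}(p)\,v^*Pv=-v^*Qv<0$, where $v=v(p)$ and $v^*$ is its conjugate transpose.

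Define

$$\mu(\omega)=\operatorname{Re}\frac{v(i\omega)}{w(i\omega)},\qquad \mu(\infty)=\frac{e_n}{w_n},\qquad \Omega_0=\operatorname{conv}\{\mu(\omega):0\le\omega\le\infty\}.$$

The set $\Omega_0$ is compact, and $w'm=1$ for all $m\in\Omega_0$. We call $\Omega=G\Omega_0$ the *drift set*. It describes the directions in which $k$ can go to infinity. We say that $G$ is of

i) *type I* if every $c\in\Omega$ has $c_n>0$ and is Hurwitz;

ii) *type II* if every $c\in\Omega$ has $c_n>0$, and some $c\in\Omega$ has a zero with positive real part;

iii) *type III* if some $c\in\Omega$ has $c_n<0$.

The *exponent* $\nu$ of $G$ is $0$, $1/6$ or $1/3$, respectively. The type does not depend on $\theta$.

**Proposition 1 (Occurrence of the types):**

*(a) Each type is an open set of gains. Every gain without a type is a limit of gains of type II or III.*

*(b) For every gain $G$, the gain $G+\rho ww'$ is of type I for all large $\rho$.*

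*(c) For $n=1$ every gain is of type I. For $n=2$, $G$ is of type I if $G_{12}>0$ and of type III if $G_{12}<0$.*

*(d) For $n\ge3$ every diagonal gain is of type III, and gains of type II exist.*

**Proof:** (a) Openness follows from compactness of $\Omega_0$ and continuity of zeros. Suppose that $G$ has no type. Then either some $c=Gm\in\Omega$ has $c_n=0$, or $c_n>0$ throughout $\Omega$ and some $c=Gm$ has a zero on the imaginary axis. Since $m\ne0$, small symmetric perturbations of $G$ move $Gm$ to any nearby vector. This produces type III in the first case and type II in the second.

(b) The new drift set is $\Omega+\rho w$, and $w$ is Hurwitz with $w_n>0$.

(c) For $n=1$, $\Omega=\{G/w_1\}$. For $n=2$, $\Omega_0$ is the segment joining $e_1/w_1$ and $e_2/w_2$, where $w_1,w_2>0$.

(d) As $\omega$ runs through $(0,\infty)$, the argument of $(i\omega)^{n-1}/w(i\omega)$ moves continuously from $(n-1)\pi/2\ge\pi$ to $0$. Hence $\mu_n(\omega)<0$ somewhere, which settles diagonal gains.

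Next take $G=ww'+\operatorname{diag}(W,0)$, with $W$ positive definite of order $n-1$ and $W_{21}<-w_1w_2$. Then $G$ is positive definite and $c_n=w_n$ on $\Omega$. The second entry of $G\mu(0)$ is $w_2+W_{21}/w_1<0$. A real polynomial with coefficients of both signs has a zero with positive real part. ◁

**Example 1:** Let $n=3$, $a=(1,3,3)'$ and

$$x'Px=x_1^2+(x_1+x_2)^2+(x_1+2x_2+x_3)^2 .$$

Then $Q$ is positive definite and $w=(1,2,1)'$. With $\zeta=\omega^2/(1+\omega^2)\in[0,1]$,

$$\mu=\big((1-\zeta)(1-2\zeta),\ 2\zeta(1-\zeta),\ \zeta(2\zeta-1)\big)' .$$

For $G=\operatorname{diag}(16,8,8)+\rho ww'$, the minima of $c_1,c_2,c_3$ over $\Omega$ are $\rho-2$, $2\rho$ and $\rho-1$. So $G$ is of type III for $0\le\rho<1$, of type II for $1<\rho<2$, and of type I for $\rho>2$. ◁

## 3) Output Stability Properties of the Three Types

**Theorem 1 (The unmodified controller):** *Let $\sigma=0$, and fix any $\theta$ and any initial condition of (1), (2).*

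*(a) If $G$ is of type I, then for every $d\in L^\infty(\mathbb R_+)$ we have $x(t)\to0$, and $u$ is bounded.*

*(b) Let $G$ be of type II or III. Let $\delta:\mathbb R_+\to(0,\infty)$ be non-increasing, with $E_\delta(t):=\int_0^t\delta^2\,d\tau\to\infty$. Then*

$$\limsup_{t\to\infty}\frac{|x(t)|}{E_\delta(t)^{\nu}}$$

*is finite for every measurable $d$ with $|d|\le\delta$, and is positive for some piecewise continuous $d$ with $|d|\le\delta$.*

**Discussion of Theorem 1:** For a gain that has a type, the following are equivalent: boundedness of $x$ for all bounded $d$, the p-OAG property, the zero p-OAG property, and type I. By Proposition 1(a), type I is exactly the interior of the set of gains that keep $x$ bounded. By Proposition 1(b), the designer can always reach it without knowing $\theta$.

Type I does not prevent drift. For a non-zero constant $d$, the estimate must be unbounded, since otherwise $\dot x_n\to d$.

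A constant $\delta$ in (b) gives the rates $t^{1/6}$ and $t^{1/3}$. Part (b) also shows that, for types II and III, the finite-energy condition cannot be relaxed to any non-increasing envelope of infinite energy. An example is $\varepsilon(1+t)^{-1/2}$.

For the next result, fix $\theta$ and $D>0$. Let $M(T,\sigma)$ be the supremum of $|x(t)|$ over $0\le t\le T$ and $\|d\|_\infty\le D$, starting from $x(0)=\hat\theta(0)=0$. Put $T_\sigma=\min(T,1/\sigma)$, with $T_0=T$.

**Theorem 2 (Exact peak under σ-modification):** *Suppose that $G$ has a type. Then there are $\sigma_0,C>0$ such that, for all $T\ge1$ and $\sigma\in[0,\sigma_0]$,*

$$C^{-1}T_\sigma^{\,\nu}\le M(T,\sigma)\le C\,T_\sigma^{\,\nu}.$$

Diagonal gains are the usual choice. For $n=2$ they have no type, so they need a separate argument.

**Theorem 3 (Diagonal gains):** *Let $\sigma=0$ and let $G$ be diagonal in the coordinates of (1). If $n\le2$, then $x(t)\to0$ for every $\theta$, every initial condition and every $d\in L^\infty(\mathbb R_+)$. If $n\ge3$, then Theorem 1(b) applies with $\nu=1/3$.*

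The class of plants in [1] also allows nonlinear regressors. In that class the exponent $1/2$ cannot be improved.

**Example 2:** Consider $\dot y=u+\theta y(1-y)+d$, with $u=-y-\hat\theta y(1-y)$ and $d\hat\theta/dt=y^2(1-y)$. For $z=\hat\theta-\theta$,

$$\dot y=-y-zy(1-y)+d,\qquad \dot z=y^2(1-y).$$

Since $\frac{d}{dt}(y^2+z^2)\le d^2/2$, solutions exist for all time and $y=O(\sqrt t)$ for bounded $d$.

Start at $(y,z)=(1/2,2)$. The disturbance $d=2y+y^2/z^3\in[0,3]$ maintains $y=1-1/z$, and then $\frac{d}{dt}z^2=2y^2\ge1/2$. At a time $T\ge24$ we have $Z:=z(T)\ge\max(4,\sqrt{T/2})$.

Now set $d=4$. While $1-1/Z\le y\le1$ and $t\le T+1$, we have $Z\le z\le2Z$ and $\dot y\ge1$. So $y$ reaches $1$ before time $T+1$. From then on, while $z\ge Z/2$,

$$\dot y=3+(zy-1)(y-1)\ge3+(y-1)^2,\qquad y\dot y\ge-z\dot z/2 .$$

Finite escape is impossible, so the first inequality forces $z$ to reach $Z/2$ within one more time unit. The second then gives $y^2\ge3Z^2/8$. Thus $y(t)\ge\sqrt{3T}/4$ for some $t\le T+2$. ◁

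## 4) Proving the Upper Bounds

In this section $\|d\|_\infty\le D$ with $D>0$, and $0\le\sigma\le\sigma_0\le1$. The number $\sigma_0$ is decreased finitely many times. Constants may depend on the design, $\theta$, $D$ and the initial condition, but not on $t$, $\sigma$ or $d$. Define

$$N(t)=\int_0^te^{-\sigma(t-\tau)}s^2\,d\tau,\qquad E(t)=\int_0^te^{-\sigma(t-\tau)}d^2\,d\tau .$$

In Theorem 1(b) we have $E\le E_\delta$. In Theorem 2 we have $E\le D^2T_\sigma$ on $[0,T]$.

**Lemma 1:** *For every gain, solutions exist for all $t\ge0$, and*

$$|x|+|\hat\theta|+N\le C(1+E)^{1/3}.$$

**Proof:** Let $V=\frac12x'Px+\frac12(\hat\theta-\theta)'G^{-1}(\hat\theta-\theta)$. If $\sigma_0P\le Q$, then

$$\dot V=-x'Qx+sd-\sigma(\hat\theta-\theta)'G^{-1}\hat\theta\le-\sigma V-\tfrac12x'Qx+sd+C\sigma . \tag{4}$$

This gives global existence. By the Cauchy–Schwarz inequality it also gives $V\le C+\sqrt{NE}$. The update law implies

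$$w'G^{-1}\hat\theta(t)=e^{-\sigma t}w'G^{-1}\hat\theta(0)+N(t),$$

so $N\le C\sqrt{1+V}$. Hence $1+V\le C+C(1+V)^{1/4}E^{1/2}$, and therefore $1+V\le C(1+E)^{2/3}$. ◁

Lemma 1 proves all the upper bounds for type III.

**Lemma 2:** *For every gain,*

$$|k(t)|+|\bar x(t)|^2+\int_0^te^{-\sigma(t-\tau)}|x|^2d\tau\le C(1+N(t)), \tag{5}$$

$$\operatorname{dist}(k,N\Omega)\le C(1+\sqrt N+\sigma N). \tag{6}$$

*For each $N_0$ there is a constant bounding $|x(t)|$ whenever $N(t)\le N_0$. If $\sigma=0$ and $N$ is bounded, then $x(t)\to0$.*

**Proof:** Since $x_n=(s-\bar w'\bar x)/w_n$, the vector $x$ is the output of a linear system with state $\bar x$, input $s$ and transfer function $H(p)=v(p)/w(p)$. This system is exponentially stable because $w$ is Hurwitz.

Fix $t$. Put $f(\tau)=e^{-\sigma(t-\tau)/2}s(\tau)$ on $[0,t]$ and $f=0$ elsewhere, so that $\|f\|_2^2=N(t)$. On $[0,t]$, the function $e^{-\sigma(t-\tau)/2}x(\tau)$ is the zero-state response of $H(p-\sigma/2)$ to $f$, plus an exponentially decaying free response. For small $\sigma_0$ these shifted systems are uniformly stable. This gives the bounds on $\bar x$ and on the integral in (5). The bound on $k$ follows from

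$$\hat\theta(t)=e^{-\sigma t}\hat\theta(0)+G\int_0^te^{-\sigma(t-\tau)}xs\,d\tau .$$

By Parseval's identity, the last integral equals

$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}H(i\omega-\sigma/2)\,|\hat f(\omega)|^2d\omega+O(\sqrt N),$$

where $\hat f$ is the Fourier transform and the error comes from the free response. We have $\operatorname{Re}H(i\omega-\sigma/2)=\mu(|\omega|)+O(\sigma)$ uniformly in $\omega$. The weight $|\hat f|^2/2\pi$ has total mass $N$, so convexity of $\Omega$ gives (6).

Suppose now that $N(t)\le N_0$. Lemma 1 covers $t\le1$. For $t\ge1$ we have $N\le eN_0$ on $[t-1,t]$, so $k$ is bounded there. Thus $\frac{d}{dt}|x|^2\le C(N_0)(|x|^2+|x|)$ on that interval, and, with a larger constant,

$$|x(t)|^2\le C(N_0)\int_{t-1}^t(|x|^2+|x|)\,d\tau .$$

Both remaining claims follow from this inequality and (5). ◁

**Upper bounds for type II.** By (6) there are $\lambda>0$ and $N_0\ge1$ such that $k_n\ge\lambda N$ whenever $N\ge N_0$. At such times (3) and (5) give

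$$\frac{d}{dt}|x_n|\le-\lambda N|x_n|+CN^{3/2}.$$

At all other times $x$ is bounded, by Lemma 2. So, for a large $C_1$, $|x_n|$ does not increase while $|x_n|>C_1\sqrt{1+N}$. Together with (5) and Lemma 1 this yields

$$|x(t)|\le C\max_{\tau\le t}\sqrt{1+N(\tau)}\le C\max_{\tau\le t}(1+E(\tau))^{1/6}. \qquad ◁$$

**Proof of Theorem 1(a) and of the upper bound for type I.** Take a compact neighborhood of $\Omega$ consisting of Hurwitz vectors with positive last entry. By (6), $k/N$ lies in it whenever $N\ge N_0$, for some $N_0\ge1$. At such times put $r=\bar k/k_n$ and $\xi=x_n+r'\bar x$. Then

$$\dot{\bar x}=F(r)\bar x+b\xi,\qquad \dot\xi=-k_n\xi+d+r'\dot{\bar x}+\dot r'\bar x . \tag{7}$$

Here $b$ is the last basis vector of $\mathbb R^{n-1}$, and $F(r)$ is the Hurwitz companion matrix of $k(p)/k_n$. The vector $r$ stays in a compact set, and (3) gives

$$|\dot r|\le C(|x|^2/N+\sigma).$$

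Let $S(r)$ solve $F'S+SF=-I$. It depends smoothly on $r$. Define

$$Y=\max\big(\varepsilon\sqrt{\bar x'S\bar x},\ |\xi|\big),$$

with $\varepsilon$ so small that $2|\bar x'Sb\,\xi|\le|\bar x|^2/2$ whenever the first term attains the maximum. Then $Y$ is bounded above and below by constant multiples of $|x|$.

We claim that, after enlarging $N_0$, there are $L,\eta,\lambda>0$ such that

$$N\ge N_0\ \text{ and }\ LD/N\le Y\le\eta\sqrt N\quad\Longrightarrow\quad\dot Y\le-\lambda Y . \tag{8}$$

Indeed, in this region $|\dot r|\le C(\eta^2+\sigma_0)$, which is as small as we wish. If the first term attains the maximum, then $\frac{d}{dt}(\bar x'S\bar x)\le-|\bar x|^2/4$. If the second does, then $\frac{d}{dt}|\xi|\le-(k_n-C)|\xi|+D$, where $k_n\ge N/C$. This proves (8).

*Convergence.* Let $\sigma=0$. If $N$ is bounded, Lemma 2 proves Theorem 1(a). Otherwise $N\to\infty$. By (5) and Lemma 1, $\int_0^t|x|^2=O(t^{1/3})$, so $Y(t_0)\le1$ at arbitrarily late times $t_0$. Choose such a time at which $LD/N<1<\eta\sqrt N$. By (8), $Y\le1$ afterwards and $Y\to0$.

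Then $\dot N=s^2\to0$, so eventually $\dot N\le\lambda N$. By (8) again, $NY$ does not increase while it exceeds $LD$. Hence $|u|\le C(1+N)|x|$ is bounded.

*Uniform bound.* Let $\sigma\le\sigma_0$. By (4) there is $R>|x(0)|$ such that $\dot V\le0$ when $|x|\ge R$. Let $Y_1\ge LD$ bound $Y$ on $|x|=R$, and take $N_1\ge N_0$ with $\eta\sqrt{N_1}>Y_1$.

Consider a maximal time interval on which $|x|>R$. Until the first moment at which $N\le N_1$, (8) keeps $Y\le Y_1$. If that moment occurs, both $x$ and $k$ are bounded there, and so is $V$. For the rest of the interval $V$ does not increase. Thus $|x|\le C$ at all times. ◁

## 5) Proving the Lower Bounds

A *path* is a function $x=(y,\dot y,\dots,y^{(n-1)})'$ with $y$ smooth. Any path starting at the current plant state can be imposed: solve the update law along it and set $d=\dot x_n+k'x$. We first impose small paths that move $k$ in a destabilizing direction, and then switch the disturbance off.

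Let $G$ be of type II or III. In type II, call a vector $c$ *bad* if $c_n>0$ and $c$ has a zero with positive real part. In type III, call it *bad* if $c_n<0$. In either case the bad vectors form an open set that meets $\Omega$. Unless stated otherwise, constants in this section do not depend on initial conditions.

**Lemma 3:** *There are $\ell\ge1$ and a path $\Phi$, compactly supported in $(0,\ell)$, such that $c:=G\int_0^\ell\Phi\,w'\Phi\,dt$ is bad.*

**Proof:** By openness, some finite convex combination $\sum\lambda_jG\mu(\omega_j)$ with $0<\omega_j<\infty$ is bad. Take a smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi^2=2$. Let $\Phi_j$ be the path generated by

$$y_j(t)=\sqrt{\lambda_j/m}\ \psi(t/m)\cos(\omega_jt)/|w(i\omega_j)| .$$

Then $\int\Phi_j\,w'\Phi_j\,dt\to\lambda_j\mu(\omega_j)$ as $m\to\infty$. Indeed, terms containing derivatives of $\psi$ are $O(1/m)$, and terms of frequency $2\omega_j$ vanish by the Riemann–Lebesgue lemma. Take $m$ large and place the paths $\Phi_j$ one after another. ◁

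Fix this $\Phi$ and this $c$.

**Lemma 4:** *There are $\kappa,\lambda,C_*>0$, $Z_0\ge2$ and a unit vector $x^*$ with the following property. Let $Z\ge Z_0$, $0<\varepsilon\le1$ and $\Delta=C_*\ln(Z/\varepsilon)$. Suppose that*

$$x(t_0)=\varepsilon x^*,\qquad |k(t_0)-Zc|\le\kappa Z,\qquad \sigma\Delta\le\lambda,$$

*and that $d=0$ after $t_0$. Then $|x(t)|\ge\lambda Z^{3\nu}$ for some $t\in[t_0,t_0+\Delta]$.*

**Proof:** We construct a quadratic form $U$ with $U(x)\le C|x|^2$ and $U(x^*)\ge1/C$, such that

$$U\ge0\ \text{ and }\ |k-Zc|\le3\kappa Z\quad\Longrightarrow\quad\dot U\ge C^{-1}Z^{6\nu-1}|x|^2 . \tag{9}$$

*Type III.* Take $U=x_n^2-L^2|\bar x|^2$ with $L\ge1$, and $x^*=e_n$. Where $U\ge0$ we have $|\bar x|\le|x_n|/L$ and $|x|\le2|x_n|$. Therefore

$$\dot U\ge\big[\,2Z(|c_n|-|c|/L-6\kappa)-4L\,\big]x_n^2 .$$

Choosing $L$ large, $\kappa$ small and then $Z_0$ large gives (9).

*Type II.* Put $\xi=c'x/c_n$. As in (7), $\dot{\bar x}=F\bar x+b\xi$, where $F$ is now the companion matrix of $c(p)/c_n$. Choose $\beta>0$ so that $F-\beta I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $S$, with a positive eigenvalue, such that

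$$(F-\beta I)'S+S(F-\beta I)\ge I .$$

Take $U=\bar x'S\bar x-L\xi^2/Z$, and choose $x^*$ with $\xi=0$ and $\bar x'S\bar x>0$. Where $U\ge0$ we have $\bar x'S\bar x\ge0$, and hence

$$\dot U\ge|\bar x|^2-C|\bar x||\xi|+2Lc_n\xi^2-CL(\kappa+1/Z)|x|^2 .$$

For large $L$ the first three terms sum to at least $(|\bar x|^2+\xi^2)/2$. Choosing $\kappa$ small and $Z_0$ large gives (9).

*Conclusion.* As long as $|k-Zc|\le3\kappa Z$, (9) keeps $U$ positive and gives $\dot U\ge U/C$. Integrating (9) and using (3), we also get

$$|k(t)-k(t_0)|\le CZ^{1-6\nu}|x(t)|^2+C\sigma Z(t-t_0).$$

Suppose that $|x|<\lambda Z^{3\nu}$ on $[t_0,t_0+\Delta]$. The right side is then at most $C(\lambda^2+\lambda)Z$, which is at most $\kappa Z$ for small $\lambda\le1$. So $k$ stays in the ball $|k-Zc|\le3\kappa Z$ on the whole interval, and

$$|x(t_0+\Delta)|^2\ge C^{-1}\varepsilon^2e^{\Delta/C}.$$

For large $C_*$ this exceeds $Z^2$, a contradiction. ◁

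Fix a path $\Psi$ on $[0,1]$ from $0$ to $x^*$.

**Proof of the lower bound in Theorem 1(b).** After multiplying $\delta$ by a constant, we may assume $\delta\le1$. We repeat the following cycle forever.

*Step 1: return to $x=0$.* Set $d=0$. By (4), $k$ is bounded and $x\in L^2$. Since $\delta\notin L^2$,

$$\liminf_{t\to\infty}\frac{|x(t)|}{\delta(t+1)}=0 .$$

Hermite interpolation gives a path from $x(t)$ to $0$ in unit time, along which $|x|+|\dot x|\le C|x(t)|$. Imposing it requires $|d|\le C'|x(t)|$, where $C'$ depends on the current solution but not on $t$. So, for a suitable $t$, it respects $|d|\le\delta$. Let $t_0$ be the time at which it ends.

*Step 2: drift.* Put $B=1+|k(t_0)|$ and $t_j=t_0+j\ell$. On $[t_j,t_{j+1}]$ impose $x=\alpha_j\Phi(t-t_j)$, where

$$\alpha_j=\frac{\varepsilon_0\,\delta(t_{j+1})}{B+\zeta_j},\qquad \zeta_j=\sum_{i<j}\alpha_i^2 .$$

By (3), $k(t_j)=k(t_0)+\zeta_jc$. On this interval $|d|\le C\alpha_j(B+\zeta_j)=C\varepsilon_0\delta(t_{j+1})$. Thus $|d|\le\delta$ for a fixed small $\varepsilon_0\in(0,1]$, the same in every cycle. Moreover,

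$$(B+\zeta_{j+1})^3-(B+\zeta_j)^3\ge3\varepsilon_0^2\,\delta(t_{j+1})^2\ge\frac{3\varepsilon_0^2}{\ell}\int_{t_{j+1}}^{t_{j+2}}\delta^2d\tau .$$

Summing shows that $\zeta_j\to\infty$ and that, for all large $j$,

$$\zeta_j^3\ge(\varepsilon_0^2/\ell)\,E_\delta(t_j+1). \tag{10}$$

*Step 3: burst.* Stop Step 2 at a large $j$. Put $Z=\zeta_j$, $\delta_*=\delta(t_j+1)$ and $\varepsilon=\delta_*/Z^2$. Impose $x=\varepsilon\Psi(t-t_j)$ for one time unit. For large $j$ this requires only $|d|\le C\varepsilon Z\le\delta_*$, and it leaves $|k-Zc|\le B+C\le\kappa Z$.

Now set $d=0$. By Lemma 4, $|x|$ reaches $\lambda Z^{3\nu}$ within time $\Delta=C_*\ln(Z^3/\delta_*)$. Meanwhile $E_\delta$ grows by at most $\delta_*^2\Delta\le C_*(1+3\ln Z)$. By (10), at that moment $E_\delta\le CZ^3$, so

$$|x(t)|\ge C^{-1}E_\delta(t)^\nu .$$

The constant is the same in every cycle, and these moments tend to infinity. ◁

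**Proof of the lower bound in Theorem 2.** Imposing a small fixed path on $[0,1]$ gives $M(T,\sigma)\ge1/C$. This settles type I and all bounded ranges of $T_\sigma$. So let $G$ be of type II or III, and let $T_\sigma$ be large.

Impose $J=\lfloor\eta T_\sigma/\ell\rfloor$ consecutive copies of $\alpha\Phi$, where

$$\alpha=(\varepsilon_0D/J)^{1/3},\qquad Z=J\alpha^2=(\varepsilon_0D)^{2/3}J^{1/3}.$$

Throughout, $|\hat\theta|\le C\int|x|^2\le CZ$. Hence $|d|\le C\alpha Z=C\varepsilon_0D\le D$ for small $\varepsilon_0$. The leakage changes $\hat\theta$ by at most $C\sigma J\ell Z\le C\eta Z$. Fix $\eta\le1/2$ with $C\eta\le\kappa/2$.

Next impose $Z^{-2}\Psi$ for one time unit. For large $T_\sigma$ this respects $|d|\le D$ and leaves $|k-Zc|\le\kappa Z$. Lemma 4 applies with $\Delta=O(\ln T_\sigma)$, because $\sigma\le1/T_\sigma$. The total time is at most $T_\sigma\le T$. Therefore $M(T,\sigma)\ge\lambda Z^{3\nu}\ge C^{-1}T_\sigma^{\,\nu}$. ◁

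## 6) Proving the Result for Diagonal Gains

**Proof of Theorem 3:** By Proposition 1 and Theorem 1, only $n=2$ remains. Let $D=\|d\|_\infty$. Since $x_1x_2=\frac{d}{dt}(x_1^2/2)$, the update law gives

$$k_i(t)\ge-C+G_{ii}w_i\int_0^tx_i^2\,d\tau,\qquad |\dot k_i|\le C_0|x|^2,\qquad i=1,2 .$$

Fix $0<\varepsilon\le1/(60C_0)$ and $K=\max(3,4D^2/\varepsilon)$. Put $h_i=\max(k_i,K)$ and $g=\sum_i(h_i-k_i)x_i$. The factor $h_i-k_i$ is bounded, and it vanishes once $\int_0^tx_i^2$ exceeds a constant. Hence $g\in L^2(\mathbb R_+)$.

With $\xi=x_1+x_2$, $q=h_1-h_2+1$ and $f=d+g$, the plant becomes

$$\dot x_1=\xi-x_1,\qquad \dot\xi=-(h_2-1)\xi-qx_1+f .$$

Define $Y=\max(x_1^2,\ \xi^2+q^+x_1^2)$. Then $|x|^2\le5Y$ and $|\dot q|\le10C_0Y$. There are three cases.

*Case 1: $Y=x_1^2$.* Then $|\xi|\le|x_1|$, so $\dot Y\le0$.

*Case 2: $Y>x_1^2$ and $q\le0$.* Then $Y=\xi^2$ and $|q|=h_2-1-h_1$. Hence

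$$\dot Y\le-2h_1\xi^2+2\xi f\le-Y+f^2/K .$$

*Case 3: $Y>x_1^2$ and $q>0$.* The cross terms cancel, and

$$\dot Y=-2(h_2-1)\xi^2-2qx_1^2+2\xi f+\dot qx_1^2\le-Y+10C_0Y^2+f^2/K .$$

Since $f^2/K\le\varepsilon/2+g^2$, in every case $\dot Y\le g^2$ whenever $\varepsilon\le Y\le3\varepsilon$.

By (5) and Lemma 1, both $|k(t)|$ and $\int_0^t|x|^2$ are $O(t^{1/3})$. So $\int_0^tY=O(t^{2/3})$, and there is $t_0$ with $Y(t_0)\le\varepsilon$ and $\int_{t_0}^\infty g^2\le\varepsilon$. After $t_0$, $Y$ cannot reach $3\varepsilon$. Thus $\limsup|x|^2\le15\varepsilon$, and $\varepsilon$ is arbitrarily small. ◁

## Notes and comments

- Parameter drift under bounded disturbances is treated in [4, 5, 6], and bursting in [8]. Rohrs et al. [7] obtain instability from drift combined with unmodeled dynamics. Here the plant model is exact.

- The plan of moving the estimate with a small perturbation and then releasing a burst is not ours. The closest precedent is Tsakalis [9], who uses a bursting scenario to derive lower bounds on worst-case performance. Xu and Li [10] show that bounded disturbances destabilize a scalar discrete-time least-squares self-tuning regulator. Lemma 4 is a quantitative form of Chetaev's instability argument.

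- Frequency-domain formulas for the mean motion of the estimate are familiar from averaging theory for slow adaptation [12]. Estimate (6) does not require slow adaptation.

- The singular gain $ww'$ turns (2) into the classical high-gain adaptive controller for the output $s$, whose robustness to $L^2$ disturbances is proved in [11]. Proposition 1(b) is motivated by that controller.

- The deadzone design of [1, 2] gives a bounded estimate and a positive residual. A gain of type I gives zero residual and bounded control, but possibly an unbounded estimate. Nothing is claimed here about measurement noise or unmodeled dynamics. General Lyapunov conditions for robust output convergence are given in [3].

- For $n=2$ and $\sigma=0$ the classification is complete: $x$ is bounded for every bounded disturbance if and only if $G_{12}\ge0$. For $n\ge3$ we leave open the nowhere dense set of gains without a type. The disturbances in the lower bounds depend on $\theta$ and on the initial condition.
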